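# A One-Dimensional Proof of the Self-Normalized Bound for Linear Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the self-normalized tail inequality of Abbasi-Yadkori, Pál and Szepesvári (2011), with the same assumptions and constants. The standard proof mixes a $d$-parameter family of supermartingales and evaluates a Gaussian integral over $\mathbb R^d$. We need neither the family nor that integral. In suitable coordinates an observation changes a single coordinate, so one scalar identity and Markov's inequality suffice. The same computation gives the confidence ellipsoid and the regret bound of the OFUL algorithm, and it applies in Hilbert spaces without an approximation argument.

## 1 Introduction

In a linear stochastic bandit, a learner repeatedly picks a vector and receives a noisy linear function of it as a reward. Each choice depends on the earlier rewards, so confidence sets for a fixed design do not apply. Abbasi-Yadkori et al. (2011) dealt with this through a tail inequality for vector-valued martingales. It is their Theorem 1, and all their confidence sets and regret bounds rest on it.

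Several proofs are known. The original one uses the *method of mixtures* of Robbins and Siegmund (1970) and de la Peña et al. (2004, 2009), who had already obtained the multivariate mixture bound. The simplest proof we know is the streamlined form of this argument in Lattimore and Szepesvári (2020, Chapter 20). Ziemann (2024) and Chugg and Ramdas (2025) give PAC-Bayesian proofs. Kirschner et al. (2025) obtain the confidence ellipsoid by comparing a Gaussian prior with its posterior. Clerico et al. (2025) and Chen et al. (2026) derive bounds of this type from regret bounds for online prediction.

We reduce the inequality to one dimension before integrating anything. The inequality says that an explicit process $M_t$ is unlikely ever to exceed $1/\delta$. The ratio $M_t/M_{t-1}$ does not depend on the choice of linear coordinates. We may therefore assume that the current design matrix is the identity and that the new action lies along the first axis. The other $d-1$ coordinates then cancel from the ratio. What remains is a scalar average of terms $\exp(\xi\eta_t-\xi^2/2)$, where $\eta_t$ is the normalized noise. The noise assumption says exactly that each such term has conditional mean at most one.

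The ingredients have precedents. Lai and Wei (1982) and Dani et al. (2008) follow the self-normalized norm one observation at a time, but do not reach this bound. Janz (2026) checks a determinant-normalized potential step by step to prove a Bennett inequality for bounded increments. Linearizing a square by a Gaussian average is a standard device (see Hsu et al., 2012). Closest to our argument are Flynn et al. (2023) and Kirschner et al. (2025), who let the mixing distribution depend on the past. In Bayesian terms, our scalar average is over the posterior law of the next mean reward, and our identity is a form of the predictive-density formula for ridge regression used by Zhdanov and Vovk (2009). Our contribution is to obtain the identity directly from a change of coordinates and to prove the whole inequality from it, with no prior, posterior or integral on $\mathbb R^d$. We have not seen this proof elsewhere. The bounds themselves are not new.

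The proof is in Appendix A, which can be read immediately after the statement of Theorem 1.

### 1.1 Notation

For a positive definite matrix $A$, write $\langle x,y\rangle_A=x^\top Ay$ and $\|x\|_A^2=\langle x,x\rangle_A$. The first standard basis vector is $e_1$, and $\varphi(z)=(2\pi)^{-1/2}e^{-z^2/2}$. The only integral we evaluate is

$$
\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{bu-vu^2/2}\,du=\frac1{\sqrt v}\,e^{b^2/(2v)},\qquad b\in\mathbb R,\ v>0. \tag{1}
$$

### 1.2 The Learning Model

At time $t$ the learner selects $X_t$ from a compact set $D_t\subset\mathbb R^d$ and sees $Y_t=\langle X_t,\theta_*\rangle+\eta_t$, where $\theta_*$ is fixed and unknown. The regret is

$$
R_n=\sum_{t=1}^n r_t,\qquad r_t=\max_{x\in D_t}\langle x-X_t,\theta_*\rangle .
$$

We assume that there is a filtration $\{F_t\}_{t\ge0}$ for which $X_t$ is $F_{t-1}$-measurable and $\eta_t$ is $F_t$-measurable, and that for some constant $R\ge0$,

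$$
\mathbf E\left[e^{\xi\eta_t}\mid F_{t-1}\right]\le e^{\xi^2R^2/2}\qquad\text{for all }\xi\in\mathbb R. \tag{2}
$$

## 2 The Optimistic Algorithm

The OFUL algorithm of Abbasi-Yadkori et al. (2011) enters round $t$ with a set $C_{t-1}$ of plausible parameters. It finds a maximizer $(X_t,\widetilde\theta_t)$ of $\langle x,\theta\rangle$ over $D_t\times C_{t-1}$ and plays $X_t$. If $\theta_*\in C_{t-1}$, this choice guarantees

$$
r_t\le\langle X_t,\widetilde\theta_t-\theta_*\rangle. \tag{3}
$$

One therefore wants small sets that contain $\theta_*$ in all rounds at once.

## 3 The Self-Normalized Tail Inequality

The case $S_0=0$ of the next statement is exactly Theorem 1 of Abbasi-Yadkori et al. (2011). A general starting point costs nothing and is useful in Section 4.

**Theorem 1 (Self-Normalized Bound).** *Let $\{F_t\}_{t\ge0}$ be a filtration. For $t\ge1$, let $X_t\in\mathbb R^d$ be $F_{t-1}$-measurable, and let $\eta_t\in\mathbb R$ be $F_t$-measurable and satisfy (2). Fix a positive definite matrix $V$ and a vector $S_0$, and put*

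$$
\overline V_t=V+\sum_{s=1}^tX_sX_s^\top,\qquad S_t=S_0+\sum_{s=1}^t\eta_sX_s .
$$

*For each $\delta>0$, the following event has probability at least $1-\delta$:*

$$
\forall t\ge0,\qquad \|S_t\|^2_{\overline V_t^{-1}}\le\|S_0\|_{V^{-1}}^2+2R^2\log\left(\frac{\det(\overline V_t)^{1/2}\det(V)^{-1/2}}{\delta}\right). \tag{4}
$$

We compare the proof in Appendix A with the streamlined mixture proof, taking $R=1$ and $S_0=0$. That proof has four steps:

1. Show that $\exp\sum_{s\le t}\left(\eta_s\langle\theta,X_s\rangle-\frac12\langle\theta,X_s\rangle^2\right)$ is a supermartingale for every $\theta\in\mathbb R^d$.
2. Show that its average over $\theta\sim N(0,V^{-1})$ is a supermartingale.
3. Evaluate the average. This requires completing a square in a matrix norm, changing coordinates, applying the Jacobian formula in $\mathbb R^d$, and splitting the result into $d$ copies of (1).
4. Apply the maximal inequality.

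The PAC-Bayesian proofs keep the family of step 1. They replace step 3 by the Donsker–Varadhan formula and the relative entropy of two multivariate Gaussians. In the prior–posterior argument, step 3 is contained in the formula for the posterior density.

Our proof follows one explicit process instead of a family. From step 3 it keeps only the change of coordinates and a single use of (1), and the determinant enters as that of $\operatorname{diag}(1+c^2,1,\dots,1)$. It still exchanges an integral with an expectation, but the integral is scalar and the expectation is unconditional. Step 4 is the usual stopping argument, which we write out.

This is the sense in which the proof is simpler. If the multivariate integral is quoted without proof, the two arguments have similar length. Sections 5 and 6 show two further savings.

## 4 Confidence Sets

From now on $V=\lambda I$ with $\lambda>0$, and $\delta\in(0,1)$. Define

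$$
\widehat\theta_t=\overline V_t^{-1}\sum_{s=1}^tY_sX_s,\qquad \Gamma_t=\log\det(\overline V_t/\lambda).
$$

The next theorem is proved in Appendix B.

**Theorem 2 (Confidence Ellipsoid).** *Suppose that $\|\theta_*\|_2\le B$. With probability at least $1-\delta$, every $t\ge0$ satisfies*

$$
\|\widehat\theta_t-\theta_*\|_{\overline V_t}^2\le\lambda B^2+R^2\left(\Gamma_t+2\log(1/\delta)\right).
$$

*On this event, $\theta_*$ belongs to all the sets*

$$
C_t=\left\{\theta:\|\widehat\theta_t-\theta\|_{\overline V_t}\le\rho_t\right\},\qquad \rho_t=\lambda^{1/2}B+R\sqrt{\Gamma_t+2\log(1/\delta)} .
$$

*If $\|X_s\|_2\le L$ for all $s$, then $\Gamma_t\le d\log(1+tL^2/(\lambda d))$.*

The sets $C_t$ are those of Abbasi-Yadkori et al. (2011). The smaller radius in the first display is known from Flynn et al. (2023) and Kirschner et al. (2025). Absorbing the regularization bias into an offset of the martingale, as we do, also appears in Simpson et al. (2026).

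For $d\ge2$, Theorem 2 implies the second radius in the original paper, $\lambda^{1/2}B+R\sqrt{d\log((1+tL^2/\lambda)/\delta)}$. That radius is not valid for $d=1$. With $\lambda=R=1$, $\theta_*=B=0$, $X_1=L=2$ and standard normal noise, it fails at $t=1$ when $\eta_1^2>\frac54\log(5/\delta)$. This has probability $\delta^{5/8+o(1)}$ as $\delta\to0$.

## 5 Regret of the OFUL Algorithm

The usual regret analysis computes the determinant in two ways: by a Gaussian integral for the confidence sets, and by rank-one updates for the sum of the confidence widths. Here one lemma serves both purposes. The details are in Appendix C.

**Theorem 3 (Regret of OFUL).** *Suppose that $\|\theta_*\|_2\le B$ and that $|\langle x,\theta_*\rangle|\le1$ for all $t$ and $x\in D_t$. If OFUL uses the sets $C_t$, then with probability at least $1-\delta$,*

$$
\forall n\ge0,\qquad R_n\le\max\{1,\rho_n\}\sqrt{8n\Gamma_n}.
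$$

If $\|X_t\|_2\le L$, $\lambda\ge1$ and $\lambda^{1/2}B\ge1$, this gives the bound in Theorem 3 of Abbasi-Yadkori et al. (2011), with $\sqrt8$ in place of $4$ and with $L^2$ where that paper prints $L$. The maximum cannot be dropped in general. Take $d=\lambda=1$, $R=0$, $D_1=\{\pm L\}$ and $|\theta_*|=B=1/L$. One sign of $\theta_*$ gives $R_1=2$, whereas $\rho_1\sqrt{\Gamma_1}\to0$ as $L\to\infty$.

## 6 Hilbert Spaces

An infinite-dimensional Hilbert space carries no Gaussian measure with covariance $I/\lambda$, so the mixture proof needs an additional construction there. Abbasi-Yadkori (2012) uses other Gaussian measures and a limit, and Chowdhury and Gopalan (2017) mix over a Gaussian process. Whitehouse et al. (2023) truncate to finitely many dimensions and pass to the limit. Our proof integrates only over $\mathbb R$ and needs none of these steps, as Appendix D shows.

**Theorem 4 (Hilbert Space Bound).** *Theorem 1 remains true when $S_0$ and the $X_t$ lie in a separable real Hilbert space and $V=\lambda I$. Here $\det(\overline V_t)/\det(V)$ means the product of the finitely many eigenvalues of $\overline V_t/\lambda$ that differ from one, counted with multiplicity.*

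## 7 Conclusions

The self-normalized bound follows from a scalar identity, because each observation moves one coordinate in a basis determined by the past. The argument uses predictable rank-one updates, which are exactly the setting of the original theorem. The method of mixtures remains useful outside that setting, for example when the normalizing matrix is not predictable.

## References

Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. In *COLT*, 2026.

S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. In *ICML*, 2017.

B. Chugg and A. Ramdas. A variational approach to dimension-free self-normalized concentration. arXiv:2508.06483, 2025.

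E. Clerico, H. Flynn, W. Kotłowski, and G. Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32(3):1902–1933, 2004.

V. H. de la Peña, T. L. Lai, and Q.-M. Shao. *Self-Normalized Processes: Limit Theory and Statistical Applications*. Springer, 2009.

H. Flynn, D. Reeb, M. Kandemir, and J. Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. In *NeurIPS*, 2023.

D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6, 2012.

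D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.

J. Kirschner, A. Krause, M. Meziu, and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1):154–166, 1982.

T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41:1410–1429, 1970.

L. Simpson, K. Baumgärtner, J. Köhler, and M. Diehl. Finite-sample bounds for multi-output system identification. arXiv:2603.19073, 2026.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. arXiv:2307.07539, 2023.

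F. Zhdanov and V. Vovk. Competing with Gaussian linear experts. arXiv:0910.4683, 2009.

I. Ziemann. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949, 2024.

## A Proof of Theorem 1

For a vector $s$ and a positive definite matrix $A$, let

$$
\Phi(s,A)=\det(A)^{-1/2}\exp\left(\tfrac12\|s\|_{A^{-1}}^2\right).
$$

We use one deterministic lemma.

**Lemma 5 (One Coordinate Moves).** *Let $s,x\in\mathbb R^d$ and $y\in\mathbb R$, and put $a=\langle x,s\rangle_{A^{-1}}$ and $c=\|x\|_{A^{-1}}$. Then $\det(A+xx^\top)/\det(A)=1+c^2$, and*

$$
\frac{\Phi(s+yx,\,A+xx^\top)}{\Phi(s,A)}=\int_{\mathbb R}e^{(a+cz)y-(a+cz)^2/2}\,\varphi(z)\,dz. \tag{5}
$$

*Proof.* For invertible $T$, replacing $(s,x,A)$ by $(Ts,Tx,TAT^\top)$ leaves $a$, $c$ and both ratios unchanged. Taking $T$ to be $A^{-1/2}$ followed by an orthogonal map, we may assume that $A=I$ and $x=ce_1$.

Now $a=cs_1$ and $A+xx^\top=\operatorname{diag}(1+c^2,1,\dots,1)$, which gives the first claim. All coordinates but the first cancel from the left side of (5), leaving

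$$
\frac{e^{-s_1^2/2}}{\sqrt{1+c^2}}\exp\left(\frac{(s_1+cy)^2}{2(1+c^2)}\right)=\int_{\mathbb R}e^{cuy-c^2u^2/2}\,\varphi(u-s_1)\,du .
$$

The equality is (1) with $b=s_1+cy$ and $v=1+c^2$. Substituting $u=s_1+z$ gives (5). $\square$

*Proof of Theorem 1.* If $R=0$, then (2) gives $\mathbf E\cosh\eta_t\le1$, so every $\eta_t$ vanishes almost surely and (4) follows from $\overline V_t\succeq V$. Otherwise, divide $S_0$ and the $\eta_t$ by $R$ to reduce to $R=1$. Put

$$
M_t=\Phi(S_t,\overline V_t)/\Phi(S_0,V).
$$

Then $M_0=1$, and the inequality in (4) fails at time $t$ exactly when $M_t>1/\delta$.

By Lemma 5,

$$
M_t=\int_{\mathbb R}M_{t-1}\,e^{(a_t+c_tz)\eta_t-(a_t+c_tz)^2/2}\,\varphi(z)\,dz, \tag{6}
$$

where $a_t=\langle X_t,S_{t-1}\rangle_{\overline V_{t-1}^{-1}}$ and $c_t=\|X_t\|_{\overline V_{t-1}^{-1}}$ are $F_{t-1}$-measurable. For any $F_{t-1}$-measurable $\xi$, assumption (2) gives

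$$
\mathbf E\left[M_{t-1}e^{\xi\eta_t-\xi^2/2}\right]\le\mathbf E[M_{t-1}].
$$

This is immediate when $\xi$ takes finitely many values, and it passes to pointwise limits by Fatou's lemma. Taking expectations in (6) and using Tonelli's theorem, we get $\mathbf E[M_t]\le\mathbf E[M_{t-1}]\le\dots\le1$. By Markov's inequality,

$$
\Pr[M_n>1/\delta]\le\delta\qquad\text{for every }n. \tag{7}
$$

We finish with the stopping argument behind the inequality of Ville (1939). The vectors $X_t'=X_t\mathbf 1\{M_0,\dots,M_{t-1}\le1/\delta\}$ are $F_{t-1}$-measurable, so (7) also holds for the process $M'$ built from them. This process agrees with $M$ up to and including the first time $M$ exceeds $1/\delta$, and is constant afterwards. Hence

$$
\Pr\left[\max_{t\le n}M_t>1/\delta\right]=\Pr[M_n'>1/\delta]\le\delta .
$$

Letting $n\to\infty$ proves the theorem. $\square$

**Remark.** The scalar average cannot be replaced by a simpler one, such as a finite sum when $c>0$. Suppose that a measure $\mu$ of mass at most one makes $\int e^{\xi y-\xi^2/2}\mu(d\xi)$ an upper bound on (5) for all $y$. Multiplying by $\varphi(y)$ gives $\mu*\varphi\ge N(a,c^2)*\varphi$. The right side has integral one and the left side has integral at most one, so they agree almost everywhere. Taking Fourier transforms yields $\mu=N(a,c^2)$.

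## B Proof of Theorem 2

*Proof.* Take $S_0=-\lambda\theta_*$ in Theorem 1. The definition of $\widehat\theta_t$ gives

$$
\overline V_t(\widehat\theta_t-\theta_*)=-\lambda\theta_*+\sum_{s=1}^t\eta_sX_s=S_t .
$$

Thus $\|\widehat\theta_t-\theta_*\|_{\overline V_t}^2=\|S_t\|_{\overline V_t^{-1}}^2$, while $\|S_0\|_{V^{-1}}^2\le\lambda B^2$. So (4) gives the first claim, and $\sqrt{p+q}\le\sqrt p+\sqrt q$ gives the second. For the last claim, apply the arithmetic–geometric mean inequality to the eigenvalues of $\overline V_t/\lambda$, whose sum is at most $d+tL^2/\lambda$. $\square$

## C Proof of Theorem 3

This is the argument of Dani et al. (2008) and Abbasi-Yadkori et al. (2011), with the determinant identity supplied by Lemma 5.

*Proof.* Let $c_t=\|X_t\|_{\overline V_{t-1}^{-1}}$. By Lemma 5, $\Gamma_n=\sum_{t\le n}\log(1+c_t^2)$. In particular, $\rho_n$ is nondecreasing.

On the event of Theorem 2, both $\theta_*$ and $\widetilde\theta_t$ lie in $C_{t-1}$. By (3) and the Cauchy–Schwarz inequality, $r_t\le2\rho_{t-1}c_t$. Also $0\le r_t\le2$. Since $\min\{1,u\}\le2\log(1+u)$ for $u\ge0$, every $t\le n$ satisfies

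$$
r_t^2\le4\max\{1,\rho_n^2\}\min\{1,c_t^2\}\le8\max\{1,\rho_n^2\}\log(1+c_t^2).
$$

Therefore $R_n^2\le n\sum_{t\le n}r_t^2\le8n\max\{1,\rho_n^2\}\,\Gamma_n$. $\square$

## D Proof of Theorem 4

*Proof.* Define $M_t$, $a_t$ and $c_t$ as in Appendix A, reading the determinant ratio as in the statement. Fix $t$ and an outcome, and let $W$ be the span of $S_0,X_1,\dots,X_t$. The operators $\overline V_{t-1}$ and $\overline V_t$ preserve $W$ and equal $\lambda I$ on $W^\perp$. Hence $M_{t-1}$, $M_t$, $a_t$ and $c_t$ can all be computed in the finite-dimensional space $W$, where Lemma 5 gives (6).

The scalars $a_t$ and $c_t$ are continuous functions of $X_1,\dots,X_t$ and $S_{t-1}$, so they are $F_{t-1}$-measurable. By (6), $M_t$ is then $F_t$-measurable. The rest of the proof of Theorem 1 applies unchanged. $\square$
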